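# Does Mean-Variance Policy Improvement Stay Risk-Averse over Long Horizons?

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-aware successor features transfer policies by acting greedily on a mean-variance approximation of the entropic utility. The approximation is accurate for one decision, but it is applied afresh at every step, and the known guarantee deteriorates linearly with the horizon. We determine the true dependence. For returns in $[0,1]$, risk aversion $\lambda\le1$ and horizon $H$, mean-variance generalized policy improvement loses $\Theta(\min\{\lambda^2\sqrt H,\lambda\})$ against the best source policy in the worst case. We identify the leading constant in both regimes. Over long horizons, the rule is no better in the worst case than ignoring risk. More accurate expansions fare worse: with $k\ge3$ cumulants the loss is $\Theta_k(\min\{\lambda^kH,1\})$, and the agent can lose almost the entire return with certainty. We then derive in closed form the smallest variance penalty that is safe at every horizon. It uses the same successor features, needs no memory, and has the order-optimal loss bound $\lambda^2/8$.

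## 1 Introduction

A *reinforcement learning* (RL) agent that reuses old skills on a new task should do at least as well as the best of them. *Generalized policy improvement* (GPI) guarantees this for the expected return, and *successor features* make the required evaluations immediate [1]. Gimelfarb, Barreto, Sanner and Lee [2] extended the guarantee to the entropic utility. To keep evaluation immediate, their *risk-aware successor features* (RaSF) store a mean and a covariance for each policy, and truncate the cumulant expansion of the utility after two terms.

The truncation error is $\varepsilon=O(\lambda^2)$, where $\lambda$ is the risk aversion, and the resulting bound on the transfer loss is $2H\varepsilon$. Ignoring risk altogether costs at most $\lambda/8$. The bound therefore stops distinguishing RaSF from a risk-neutral agent when $H$ is of order $1/\lambda$. We ask whether the truncation error really accumulates, and whether keeping more cumulants would help.

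**Contributions.** We determine the worst-case loss of every truncation (Table 1). The mean-variance error accumulates at rate $\sqrt H$, with a sharp constant given by the weighted maximal variation of a bounded martingale (Theorem 1). With three or more cumulants it accumulates linearly, until the whole return is gone (Theorem 2). These two rates hold even if the library contains an optimal policy for the target task. Retuning the variance weight or using a convex penalty does not help over long horizons (Proposition 1). A slightly *concave* penalty removes the dependence on $H$, and we find the smallest safe one (Theorem 3). A similar correction works for any number of moments (Theorem 4).

| Score used by GPI | Worst-case loss | As $H\to\infty$ |
|---|---|---|
| Mean | $\Theta(\lambda)$ | $\approx\lambda/8$ |
| Mean-variance (RaSF) | $\Theta(\min\{\lambda^2\sqrt H,\lambda\})$ | $\approx\lambda/8$ |
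| First $k\ge3$ cumulants | $\Theta_k(\min\{\lambda^kH,1\})$ | $1$ |
| Concave variance penalty | $\Theta(\lambda^2)$ | $\le\lambda^2/8$ |
| Corrected $k$-moment score | $\Theta_k(\lambda^k)$ | $\Theta_k(\lambda^k)$ |

*Table 1: Loss in entropic utility, for returns in $[0,1]$ and small $\lambda$.*

**Related Work.** The bound of [2] is the best we know of for these rules. Later work on risk-aware transfer stores whole distributions [3], or uses occupancy-based risks with a penalty that is fixed for each source [4]. Moments of the return can be evaluated by dynamic programming [5], but among continuous objectives essentially only the mean and the entropic utilities can be optimized by it [6]. Our results measure the cost of a small departure from that class.

When the library contains every policy, GPI is the *naive* agent of Strotz [7], whose mean-variance portfolios are studied by Chen and Zhou [8]. The idea of exploiting a non-expected-utility agent through a sequence of acceptable trades is classical. Green [9] relates it to failures of quasi-convexity, and Ebert and Strack [10] show that a preference for skewness can keep a naive agent gambling. Our lower bounds use this idea to obtain rates with matching upper bounds. Our constant comes from a weighted version of the martingale problem of Mertens and Zamir [11], whose unweighted version leads to the equation $ff''=-1$.

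## 2 Preliminaries

### 2.1 Markov Decision Process

We consider finite, undiscounted *Markov decision processes* (MDPs) with a fixed initial state and decision times $h=1,\dots,H$. Rewards and transitions may depend on time. We write $G^\pi$ for the total return of a policy $\pi$, and assume that every feasible trajectory has total return in $[0,1]$. For a range of length $B$, replace $\lambda$ by $\lambda B$ and multiply all losses by $B$.

### 2.2 Entropic Utility and Its Truncations

For $\lambda>0$ (that is, $\beta=-\lambda$ in [2]), the *entropic utility* and its $k$-th truncation are

$$U[X]=-\frac1\lambda\log\mathbb E e^{-\lambda X},\qquad F_k(X)=\sum_{j=1}^k\frac{(-\lambda)^{j-1}}{j!}\kappa_j(X),$$

where $\kappa_j$ is the $j$-th cumulant. We apply these to random variables or to their laws, and write $\mu=\kappa_1$ and $\sigma^2=\kappa_2$. Jensen's inequality gives $U\le\mu$. The derivatives of the cumulant-generating function are cumulants of tilted laws. For $X\in[0,1]$, Taylor's theorem therefore gives

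$$|U[X]-F_k(X)|\le C_k\lambda^k,\qquad C_1=\tfrac18,\quad C_2=\tfrac1{24}.\tag{1}$$

A *score* is a functional $F$ of the law with $F(0)=0$ and $F(X+x)=F(X)+x$ for constants $x$. Examples are $F_k$ and $F^g=\mu-g(\sigma^2)$, where the *penalty* $g:[0,\frac14]\to\mathbb R$ satisfies $g(0)=0$.

### 2.3 Transfer Learning

Let $\pi_1,\dots,\pi_n$ be a library of deterministic Markov source policies. Let $Z^i_h(s,a)$ be the random return on the target task from taking $a$ in $s$ at time $h$ and then following $\pi_i$. GPI with score $F$ selects

$$\pi(s,h)\in\arg\max_a\max_iF\big(Z^i_h(s,a)\big).\tag{2}$$

If rewards are linear in features with weights $\mathbf w$, then $\mu=\boldsymbol\psi^\top\mathbf w$ and $\sigma^2=\mathbf w^\top\Sigma\mathbf w$, where $\boldsymbol\psi$ and $\Sigma$ are the successor features and their covariance. RaSF is the case $F=F_2$. We take all moments to be exact, so that truncation is the only error.

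The *loss* is $\max_iU[G^{\pi_i}]-U[G^\pi]$. Let $L_F(\lambda,H)$ be its supremum over MDPs, libraries and policies satisfying (2), and put $L_k=L_{F_k}$. Padding with idle steps shows that $L_F$ is nondecreasing in $H$.

## 3 Policy Improvement with Truncated Utilities

At each step, GPI adopts a plan consisting of one action and one source policy, and it may abandon that plan at the next step. The score accounts for the risk within a plan. It need not account for the risk created by changing plans.

### 3.1 A Motivating Example

Suppose a mean-variance agent holds a lottery of score $x\in(0,1)$. Choose $p$ with $p-\lambda p(1-p)/4=x$, and offer the agent a fair coin flip between "$p$ for sure" and "$1$ with probability $p$, else $0$". The offer also has score $x$, so an arbitrarily small bonus makes the agent accept.

Both outcomes have the same mean, so the coin adds no variance. Yet it moves the score to $x\pm\lambda p(1-p)/4$, and the next offer is priced at this new score. Repeating the offer produces a martingale that converges to $0$ or $1$. The agent has exchanged a sure payment for an all-or-nothing gamble, with no premium.

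A third cumulant makes matters worse. The sure payment $x$ and the fair lottery $x+\lambda\rho^2/2\pm\rho$ both have $F_3=x$, but their even mixture has $F_3=x+\lambda^3\rho^4/32$. The agent will therefore pay to flip a coin between two outcomes that it values equally, and it will do so repeatedly.

The first example extends to every convex penalty.

**Proposition 1.** *Let $\lambda>0$ and $\ell(\lambda)=\max_{x\in[0,1]}\{x-U[\mathrm{Bern}(x)]\}$. Then $L_1(\lambda,H)=\ell(\lambda)$ for all $H$. If $g$ is a convex penalty that is positive on $(0,\frac14]$, then $\lim_{H\to\infty}L_{F^g}(\lambda,H)\ge\ell(\lambda)$.*

By (1), $\ell(\lambda)=\lambda/8+O(\lambda^2)$. The proposition covers every positive variance weight and, for $\lambda\le1$, the Laplace and logistic penalties suggested in [2, Appendix A.4]. All proofs are in Appendix A.

### 3.2 The Loss of Mean-Variance Policy Improvement

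We first record what makes the analysis possible. Write $G=G^\pi$, and let $\mathbb E_h$ condition on the history up to the state at time $h$. Let $\nu_h$ be the conditional law of the total return, past rewards included, if the plan chosen at time $h$ were kept to the end. Let $\nu_h^+$ be the law for the same plan, conditioned also on the next state. Put $\nu_{H+1}=\nu_H^+=\delta_G$.

Call a score *safe* if $U[G^\pi]\ge\max_iF(G^{\pi_i})$ for every horizon, MDP, library and policy (2).

**Lemma 1.** *For every score $F$:*

1. *(consistency) $\mathbb E_h\nu_h^+=\nu_h$;*
2. *(greediness) $F(\nu_{h+1})\ge F(\nu_h^+)$, and $F(\nu_1)\ge\max_iF(G^{\pi_i})$;*
3. *(linear bound [2]) if $|F-U|\le\varepsilon$ on laws on $[0,1]$, then $L_F\le2H\varepsilon$;*
4. *(safety) if $e^{-\lambda F}$ is concave under mixing of laws on $[0,1]$, then $F$ is safe.*

Some loss is unavoidable even in one step.

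**Lemma 2.** *If $F$ depends only on the first $k$ moments and $\lambda\le1$, then $L_F(\lambda,H)\ge c_k\lambda^k$, where $c_k>0$ depends only on $k$.*

To state the first main result, let $f$ be the solution, positive on $(0,1)$, of

$$f(p)f''(p)=-\omega(p)^2,\qquad f(0)=f(1)=0,\qquad\text{where }\omega(p)=\frac{p(1-p)}4.\tag{3}$$

Put $c_*=f(\frac12)$. Appendix A.3 shows that $f$ is well defined and that $0.020<c_*<0.023$.

**Theorem 1 (Square-Root Law).** *Uniformly over $0<\lambda\le1$ and $H\ge1$,*

$$L_2(\lambda,H)=\Theta\big(\min\{\lambda^2\sqrt H,\ \lambda\}\big).$$

*Moreover:*

*(a) if $H\to\infty$ and $\lambda^2H\to0$, then $L_2(\lambda,H)=(c_*+o(1))\,\lambda^2\sqrt H$;*

*(b) if $\lambda\to0$ and $\lambda^2H\to\infty$, then $L_2(\lambda,H)=(\frac18+o(1))\,\lambda$.*

Thus RaSF keeps its worst-case advantage over risk-neutral transfer for about $\lambda^{-2}$ steps, far longer than the linear bound suggests. After that the advantage disappears.

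The square root has a simple source. The risk missed in one step is, to leading order, the covariance between the revision of the mean and the revision of the variance. The variance can be revised by a constant amount at every step. The squared revisions of the mean have a bounded total, because the agent demands compensation for them. Spreading that total over $H$ steps gives $\sqrt H$.

### 3.3 Higher Cumulants

With more cumulants, the missed risk includes terms that do not involve the mean, and no such budget restrains them.

**Theorem 2 (Collapse of Higher Truncations).** *Fix $k\ge3$. Uniformly over $0<\lambda\le1$ and $H\ge1$,*

$$L_k(\lambda,H)=\Theta_k\big(\min\{\lambda^kH,\ 1\}\big).$$

*For all $\lambda,\varepsilon>0$, there is an MDP in which a source policy surely earns at least $1-\varepsilon$, while every GPI policy for $F_k$ surely earns at most $\varepsilon$.*

The constructions for Theorems 1 and 2 use two actions and one source policy. They remain valid when any other policies are added, so a better library does not remove the loss.

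### 3.4 Horizon-Free Policy Evaluation

Proposition 1 excludes convex penalties, which suggests bending the penalty the other way. Define

$$g_*(v)=u-\frac12+\frac1\lambda\log\frac{1-\lambda u}{1-\lambda/2},\qquad u=\sqrt{\tfrac14-v}.\tag{4}$$

Its slope $g_*'(v)=\lambda/(2(1-\lambda u))$ decreases from $\lambda/(2-\lambda)$ to the RaSF value $\lambda/2$.

**Theorem 3 (The Smallest Safe Penalty).** *Let $0<\lambda\le1$.*

*(a) The score $F^{g_*}$ is safe, and $L_{F^{g_*}}(\lambda,H)\le\lambda^2/8$ for every $H$.*

*(b) If a penalty $g$ is continuous, nondecreasing and $C^2$ on $(0,\frac14)$, and $F^g$ is safe, then $g\ge g_*$.*

To implement this rule, score each action and source by $\boldsymbol\psi^\top\mathbf w-g_*(\mathbf w^\top\Sigma\mathbf w)$. Nothing new is learned or stored, and the policy remains Markov. By Lemma 2, no score based on two moments has a loss of smaller order.

Higher truncations admit a similar correction. Let $\bar m_j$ denote the $j$-th central moment.

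**Theorem 4.** *For each $k\ge2$ there are positive constants $K,K',\lambda_k$ such that, for $\lambda\le\lambda_k$, the score*

$$F=F_k-\lambda^kK'\Big(K\sigma^2-\sum_{j=2}^k\bar m_j^2\Big)$$

*is safe, and $L_F(\lambda,H)=\Theta_k(\lambda^k)$ uniformly in $H$.*

## 4 Conclusion

How well a score approximates the entropic utility does not determine how well it serves GPI. The mean-variance error accumulates as $\sqrt H$, and the smaller errors of higher truncations accumulate as $H$. A correction of the same order as the truncation error stops the accumulation.

These are worst-case results for undiscounted problems with exact moments, and the corrected scores need a known bound on the range of the return. Estimation errors can still accumulate with the horizon. We have not determined the leading constant of $L_2$ when $\lambda^2H$ tends to a positive finite limit.

## Appendix A. Proofs of Theoretical Results

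The multi-step lower bounds share one construction. Take a binary tree with its root at time $1$ and its leaves at times at most $H$. Each node carries a finitely supported lottery on $[0,1]$. The action *stop* pays a draw from that lottery and ends the episode. The action *continue* pays nothing and moves to a uniformly chosen child. At a leaf, both actions stop.

The *offer* at an internal node is the even mixture of its children's lotteries. Call the tree a *pump* if every offer scores at least as high as the lottery at its node. For any library containing the policy "always stop", continuing to a leaf then satisfies (2). The loss is at least $U[\text{root lottery}]-U[G]$.

Throughout, $\|\cdot\|$ is the $L^2$ norm.

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Part 1 is the tower property. For $h<H$, keeping the previous source policy is among the plans available at time $h+1$, and past rewards shift all scores equally. Every source policy is also a plan at time $1$. This gives part 2.

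For part 3, part 2 gives $U[\nu_1]\ge\max_iU[G^{\pi_i}]-2\varepsilon$, and $U[\nu_{h+1}]\ge U[\nu_h^+]-2\varepsilon$ for $h<H$. Part 1 gives $\mathbb E_he^{-\lambda U[\nu_h^+]}=e^{-\lambda U[\nu_h]}$. Chaining these proves the bound.

For part 4, Jensen's inequality gives

$$\mathbb E_he^{-\lambda F(\nu_{h+1})}\le\mathbb E_he^{-\lambda F(\nu_h^+)}\le e^{-\lambda F(\nu_h)}.$$

Since $F(\nu_{H+1})=G$, we get $U[G]\ge F(\nu_1)$. ∎

*Proof of Lemma 2.* Let $J\sim\mathrm{Bin}(k+1,\frac12)$. Let $X$ and $Y$ be distributed as $J/(k+1)$ given that $J$ is even and odd, respectively. Then

$$\mathbb E\varphi(X)-\mathbb E\varphi(Y)=2^{-k}\sum_j(-1)^j\binom{k+1}j\varphi\Big(\frac j{k+1}\Big).$$

This vanishes for polynomials of degree at most $k$, so $F(X)=F(Y)$. Take $\varphi(x)=e^{-\lambda x}$ and use $\log a-\log b\ge a-b$ for $0<b\le a\le1$. This gives

$$U[Y]-U[X]\ge\lambda^{-1}2^{-k}\big(1-e^{-\lambda/(k+1)}\big)^{k+1}\ge c_k\lambda^k.$$

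In a one-step problem where the source chooses $Y$, GPI may choose $X$. ∎

### A.2 Proof of Proposition 1

For $F=\mu$, Lemma 1 gives $\mathbb EG\ge\max_i\mathbb EG^{\pi_i}\ge\max_iU[G^{\pi_i}]$. Convexity of the exponential gives $U[G]\ge U[\mathrm{Bern}(\mathbb EG)]$, so $L_1\le\ell$. A one-step choice between $x$ and $\mathrm{Bern}(x)$ gives equality.

Now let $g$ be as stated. It is increasing, continuous on $[0,\frac14)$, and satisfies $g(v)\le4g(\frac14)v$. Choose $\epsilon\in(0,1]$ with $g(\epsilon v)\le v$ on $[0,\frac14]$.

Put a sure payment $x_1\in(0,1)$ at the root. At a node whose lottery has score $x\in(0,1)$, choose $p\in(x,1)$ with

$$p-g\big(\epsilon p(1-p)/2\big)=x.$$

Give its children the sure payment $p$ and the lottery $p+\sqrt\epsilon\,(\mathrm{Bern}(p)-p)$. The offer has score $x$. The children have scores $p$ and $p-g(\epsilon p(1-p))\ge p^2$. Both lie in $(0,1)$, and by convexity their average is at most $x$.

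Along the infinite tree, the scores $x_h$ form a bounded supermartingale. They converge almost surely and in $L^2$ to some $x_\infty$ with $\mathbb Ex_\infty\le x_1$. The conditional variance of $x_{h+1}$ is $g(\epsilon p_h(1-p_h))^2/4$, so $p_h(1-p_h)\to0$ in probability. Since $0\le p_h-x_h\le p_h(1-p_h)$, it follows that $x_\infty\in\{0,1\}$.

Cut the tree at time $H$ to obtain a pump. Given the node at time $H-1$, the return has mean $p_{H-1}$ and variance at most $p_{H-1}(1-p_{H-1})$. Hence it converges in law to $x_\infty$, and $\lim_HU[G]\le U[\mathrm{Bern}(x_1)]$. Optimizing $x_1$ completes the proof. ∎

### A.3 Proof of Theorem 1

**The function $f$.** Taliaferro [12] proved the following. If $\alpha>0$, and $\varphi$ is continuous and positive on $(0,1)$ with $\int_0^1t(1-t)\varphi(t)\,dt<\infty$, then $y''+\varphi y^{-\alpha}=0$ has a solution that is positive on $(0,1)$ and tends to $0$ at both ends. Hence (3) has a solution.

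Suppose $f_1,f_2$ are positive on $(0,1)$, vanish at the ends, and satisfy $-f_1f_1''\le\omega^2\le-f_2f_2''$. Then $f_1\le f_2$, since at a positive maximum of $f_1-f_2$ we would have $(f_1-f_2)''\ge\omega^2(1/f_2-1/f_1)>0$. So $f$ is unique, and therefore symmetric. It is concave, with maximum $c_*$.

With $y=p(1-p)$, the function $\phi=y+y^2$ satisfies $-\phi\phi''=192(1+y)\omega^2$. Comparison gives $\phi/\sqrt{240}\le f\le\phi/\sqrt{192}$. This proves the stated bounds on $c_*$. It also shows that $f''=-\omega^2/f$ extends continuously to $[0,1]$.

**Lemma 3.** *Uniformly over martingales $X_1,\dots,X_{H+1}$ in $[0,1]$, as $H\to\infty$,*

$$\mathbb E\sum_{h=1}^H\omega(X_h)\,|X_{h+1}-X_h|\le(c_*+o(1))\sqrt H.$$

*Proof.* Fix $\epsilon>0$ and put $f_\epsilon(p)=f(p)+\epsilon p(1-p)$. Choose $\rho>0$ so that $f''$ varies by at most $\epsilon$ over distances at most $\rho$. We claim that, for $b\ge b_0=1/(16\epsilon\rho)$ and $p,p+d\in[0,1]$,

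$$\omega(p)|d|+b\big[f_\epsilon(p+d)-f_\epsilon(p)-f_\epsilon'(p)d\big]\le\frac{f(p)}{2b}.$$

If $|d|>\rho$, the left side is at most $|d|/16-b\epsilon d^2\le0$. Otherwise it is at most

$$\omega(p)|d|-\frac b2\big(\epsilon-f''(p)\big)d^2\le\frac{\omega(p)^2}{2b(\epsilon-f''(p))}\le\frac{f(p)}{2b}.$$

Taking conditional expectations in the claim gives

$$\mathbb E_h\big[\omega(X_h)|X_{h+1}-X_h|+bf_\epsilon(X_{h+1})\big]\le\Big(b+\frac1{2b}\Big)f_\epsilon(X_h).$$

Put $b_{n+1}=b_n+1/(2b_n)$. Backward induction bounds the expected sum by $b_H(c_*+\epsilon/4)$. Since $b_{n+1}^2-b_n^2\to1$, we have $b_H\sim\sqrt H$. Let $\epsilon\to0$. ∎

**Upper bounds.** Put $x_h=F_2(\nu_h)$ and $\mu_h=\mu(\nu_h)$. Since $\sigma^2\le\mu(1-\mu)$, the score of any law on $[0,1]$ lies in $[0,1]$. Define the martingale differences

$$\xi_h=\mu(\nu_h^+)-\mu_h,\qquad\eta_h=\sigma^2(\nu_h^+)-\mathbb E_h\sigma^2(\nu_h^+).$$

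The law of total variance gives $\sigma^2(\nu_h)=\mathbb E_h\sigma^2(\nu_h^+)+\mathbb E_h\xi_h^2$. Therefore

$$x_{h+1}-x_h=\xi_h-\tfrac\lambda2\eta_h+\alpha_h,\qquad\alpha_h=\tfrac\lambda2\mathbb E_h\xi_h^2+\big(x_{h+1}-F_2(\nu_h^+)\big).$$

By Lemma 1, $\frac\lambda2\mathbb E_h\xi_h^2\le\alpha_h\le2$. Let $M,N,A$ be the sums of $\xi_h,\eta_h,\alpha_h$ over $h$. Then

$$G=x_1+M-\tfrac\lambda2N+A,\qquad\mathbb EA\ge\tfrac\lambda2\|M\|^2,\qquad\|N\|^2\le H/64.$$

The last bound holds because variances lie in $[0,\frac14]$. By (1) and Lemma 1,

$$\text{loss}\le x_1-F_2(G)+\frac{\lambda^2}{12}=\frac\lambda2\operatorname{Var}G-\mathbb EA+\frac{\lambda^2}{12}.\tag{5}$$

So the loss is at most $\lambda/8+\lambda^2/12$, which is the upper bound in (b).

If $\mathbb EA>\lambda/8$, then (5) bounds the loss by $\lambda^2/12$. We may therefore assume $\mathbb EA\le\lambda/8$, so that $\|M\|\le\frac12$. Since $A\ge0$ and $G\in[0,1]$, we have $\operatorname{Cov}(G,A)\le\mathbb EA$. Hence

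$$\operatorname{Var}G=\|M-\tfrac\lambda2N\|^2+2\operatorname{Cov}(G,A)-\operatorname{Var}A\le\|M-\tfrac\lambda2N\|^2+\tfrac\lambda4.$$

Substituting in (5), and using $\mathbb EA\ge\frac\lambda2\|M\|^2$, gives

$$\text{loss}\le-\frac{\lambda^2}2\mathbb E[MN]+\frac{\lambda^3H}{512}+\frac{\lambda^2}4.\tag{6}$$

As $|\mathbb E[MN]|\le\sqrt H/16$, the loss is $O(\lambda^2\sqrt H)$ when $\lambda^2H\le1$. Together with (5), this proves the uniform upper bound.

For the upper bound in (a), the last two terms of (6) are $o(\lambda^2\sqrt H)$. We have $\mathbb E_h\xi_h=0$ and $0\le\sigma^2(\nu_h^+)\le4\omega(\mu_h)+|\xi_h|$. Keeping only the negative part of $\xi_h$ gives

$$-\mathbb E_h[\xi_h\eta_h]=-\mathbb E_h[\xi_h\sigma^2(\nu_h^+)]\le2\omega(\mu_h)\mathbb E_h|\xi_h|+\mathbb E_h\xi_h^2.$$

Summing over $h$,

$$-\tfrac12\mathbb E[MN]\le\mathbb E\sum_h\omega(\mu_h)|\xi_h|+\tfrac18.\tag{7}$$

The means $\mu_h$ need not form a martingale, so we compare them with $X_h=\mathbb E_hG$. We have $\mathbb E_h\sum_{t\ge h}\alpha_t=X_h-x_h\le1$. Since $\alpha_h$ is known at time $h+1$,

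$$\mathbb EA^2\le2\,\mathbb E\sum_h\alpha_h\Big(\alpha_h+\mathbb E_{h+1}\sum_{t>h}\alpha_t\Big)\le6\,\mathbb EA\le\lambda.$$

Consequently $\|X_h-\mu_h\|\le\|A\|+\lambda/8=o(1)$, uniformly in $h$. By orthogonality of martingale differences,

$$\sum_h\|X_{h+1}-X_h-\xi_h\|^2=\|A-\mathbb EA-\tfrac\lambda2N\|^2\le\big(\sqrt\lambda+\lambda\sqrt H/16\big)^2=o(1).$$

The function $\omega$ is bounded and Lipschitz, and $\sum_h\|\xi_h\|\le\sqrt H/2$. By Cauchy–Schwarz, the expected sum in (7) differs from $\mathbb E\sum_h\omega(X_h)|X_{h+1}-X_h|$ by $o(\sqrt H)$. Lemma 3 gives the upper bound in (a).

**Lower bounds.** Fix $\rho\in(0,\frac14)$. Implicit constants below may depend on $\rho$. Put the sure payment $\frac12$ at the root. Each internal node will have a score $x\in[\rho,1-\rho]$ and a step $d\ge0$ with $d+\lambda/8\le\rho/2$.

Give its children the sure payment $p+d$ and the lottery $\mathrm{Bern}(p-d)$, where $p\in[x,x+\lambda/8]$ solves

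$$p-\tfrac\lambda2d^2-\lambda\omega(p-d)=x.$$

The left side is the score of the offer. It is continuous in $p$ and lies in $[p-\lambda/8,p]$, so a solution exists and the tree is a pump. The children have scores $p+d$ and $p-d-2\lambda\omega(p-d)$. The scores of the lotteries along the path therefore satisfy

$$x_{h+1}=x_h+\tfrac\lambda2d_h^2\pm(d_h+\lambda\omega_h),\qquad\omega_h=\omega(p_h-d_h),\tag{8}$$

with a fair sign. Let $\tau$ be the time at which a leaf is reached. Applying (1) to the leaf lotteries and then to $x_\tau$ gives $U[G]\le F_2(x_\tau)+\lambda^2/12$. With $D=\frac\lambda2\sum_{h<\tau}d_h^2$, this yields

$$\text{loss}\ge\frac\lambda2\operatorname{Var}x_\tau-\mathbb ED-\frac{\lambda^2}{12}.\tag{9}$$

*Regime (b).* Take $d=0$, and make a node internal when $x_h\in[\rho,1-\rho]$ and $h<H$. The scores form a martingale in $[0,1]$ whose steps have size at least $\lambda\omega(\rho/2)$. Hence $\mathbb E\tau=O(\lambda^{-2})=o(H)$, and the path leaves $[\rho,1-\rho]$ with probability $1-o(1)$. Thus $\operatorname{Var}x_\tau\ge(\frac12-\rho)^2-o(1)$. Apply (9) and let $\rho\to0$.

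*Regime (a).* Put $n_h=H-h+1$. Make a node internal when $x_h\in[\rho,1-\rho]$ and $n_h>\rho H$, and take

$$d_h=\frac{f(x_h)}{\omega(x_h)\sqrt{n_h}}=O(H^{-1/2}).$$

For large $H$, the condition on $d$ holds and $\tau\le H$. Also $D=O(\lambda)$ surely, so (8) gives

$$\operatorname{Var}x_\tau=\mathbb E\sum_{h<\tau}(d_h+\lambda\omega_h)^2+O(\lambda).$$

Since $\lambda=o(H^{-1/2})$, we have $\omega_h=\omega(x_h)+O(H^{-1/2})$. Then (9) gives

$$\text{loss}\ge\lambda^2\,\mathbb E\sum_{h<\tau}d_h\omega_h-O(\lambda^2)\ge\lambda^2\,\mathbb E\sum_{h<\tau}\frac{f(x_h)}{\sqrt{n_h}}-O(\lambda^2).\tag{10}$$

The increment in (8) has conditional mean $o(1/H)$ and conditional second moment $d_h^2+o(1/H)$. By (3), $f''(x_h)d_h^2=-f(x_h)/n_h$. Taylor's theorem therefore gives, uniformly over internal nodes,

$$\mathbb E_hf(x_{h+1})=f(x_h)\Big(1-\frac1{2n_h}\Big)+o(1/H).$$

Multiplying by $\sqrt{n_h-1}$,

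$$\mathbb E_h\big[\sqrt{n_{h+1}}\,f(x_{h+1})\big]=\sqrt{n_h}\,f(x_h)-\frac{f(x_h)}{\sqrt{n_h}}+o(H^{-1/2}).$$

Summing up to $\tau$ shows that the last expectation in (10) equals

$$c_*\sqrt H-\mathbb E\big[\sqrt{n_\tau}f(x_\tau)\big]+o(\sqrt H).$$

At a leaf, $\sqrt{n_\tau}f(x_\tau)\le\sqrt H\max\{c_*\sqrt\rho,f(\rho)\}$. Letting $\rho\to0$ proves (a).

*Uniform lower bound.* By (a), there are $H_0,t_0>0$ such that $L_2\ge\frac12c_*\lambda^2\sqrt H$ whenever $H\ge H_0$ and $\lambda^2H\le t_0$. Given any $(\lambda,H)$, put $H'=\min\{H,\lfloor t_0/\lambda^2\rfloor\}$. If $H'\ge H_0$, use $L_2(\lambda,H)\ge L_2(\lambda,H')$. Otherwise $\min\{H,\lambda^{-2}\}=O(1)$, and Lemma 2 suffices. ∎

The ties in these pumps are inessential. Keep the tree fixed and raise each $p$ at time $h$ by $3^h\theta$, for a small $\theta>0$. The score of an offer at time $h$ rises by at least $\frac34\,3^h\theta$, while that of the lottery at its node rises by at most $\frac32\,3^{h-1}\theta$. Every preference becomes strict, and the change in $U[G]$ vanishes as $\theta\to0$.

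### A.4 Proof of Theorem 2

Write $F_k^t$ and $U^t$ for the score and the utility at risk aversion $t$.

**Lemma 4.** *For $k\ge3$ there are $a,t_0>0$ with the following property. For each $t\in(0,t_0]$, there are finitely supported laws $P_t,Q_t$ on $[-2,2]$ such that*

$$F_k^t(P_t)=F_k^t(Q_t)=0,\qquad F_k^t\big(\tfrac12P_t+\tfrac12Q_t\big)>at^k.$$

*Proof.* Put $n=k+1$. We first find mean-zero laws $P,Q$ on $[-1,1]$ with

$$\Gamma:=(-1)^k\Big[\tfrac12\kappa_n(P)+\tfrac12\kappa_n(Q)-\kappa_n\big(\tfrac12P+\tfrac12Q\big)\Big]>0.$$

For $k=3$, take $P=\delta_0$ and $Q$ uniform on $\{-1,1\}$. Then $\Gamma=\frac34$.

Let $k\ge4$. On mean-zero laws, $\kappa_n$ is a polynomial in the moments $m_2,\dots,m_n$, and the indices in each monomial sum to $n$. The variable $m_{n-2}$ thus occurs only in the term $-\binom n2m_2m_{n-2}$. The Hessian has a zero $(n-2,n-2)$ entry and a nonzero $(2,n-2)$ entry, so it is indefinite.

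Start from the uniform law on $n+1$ equally spaced points from $-1$ to $1$. By invertibility of the Vandermonde matrix, changing its weights can move $(m_2,\dots,m_n)$ in any direction while preserving the mass and the mean. Let $P,Q$ be small opposite perturbations in a direction where the Hessian has sign $(-1)^k$. Then $\Gamma>0$.

Translate $P$ and $Q$ to obtain laws $P_t,Q_t$ of score zero. The translations are $O(t)$. Let $R_t$ be their even mixture. Uniformly over laws on $[-2,2]$,

$$U^t=F_k^t+\frac{(-t)^k}{n!}\kappa_n+O(t^{k+1}).$$

In particular $U^t[P_t]$ and $U^t[Q_t]$ are $O(t^k)$. Since $e^{-tU^t}$ is affine in the law, $U^t[R_t]$ equals their average up to $O(t^{2k+1})$. Translation preserves $\kappa_n$, and $\kappa_n(R_t)=\kappa_n(\frac12P+\frac12Q)+O(t)$. Applying the expansion to all three laws gives $F_k^t(R_t)=\Gamma t^k/n!+O(t^{k+1})$. ∎

*Proof of Theorem 2.* The upper bound follows from (1), Lemma 1(3) and $L_k\le1$.

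For the lower bound, take $\rho\le\frac18$ with $t=\lambda\rho\le t_0$, and put

$$d=a\rho t^k,\qquad x_h=1-2\rho-(h-1)d,\qquad T=\min\big\{H,\ 1+\lfloor(1-4\rho)/d\rfloor\big\}.$$

The root carries the sure payment $x_1$. For $h<T$, the two children of a node at time $h$ carry $x_{h+1}+\rho X$, with $X\sim P_t$ and $X\sim Q_t$ respectively. All payments lie in $[0,1]$.

Since $F_k^\lambda(x+\rho X)=x+\rho F_k^t(X)$, every lottery at time $h$ has score $x_h$. Every offer at time $h$ has score greater than $x_{h+1}+d=x_h$. Every GPI policy therefore continues until time $T$. By (1), $U[G]\le x_T+C_k\lambda^k$, so

$$L_k\ge(T-1)d-C_k\lambda^k\ge\min\{Hd,\tfrac12\}-d-C_k\lambda^k.$$

For $\lambda\le1$, fix $\rho=\min\{\frac18,t_0\}$, so that $d=\Theta_k(\lambda^k)$. By Lemma 2, $d+C_k\lambda^k=O_k(L_k)$. Rearranging gives $L_k=\Omega_k(\min\{\lambda^kH,1\})$.

Finally, for any $\lambda>0$ and sufficiently large $H$, we have $x_T<2\rho+d$. Then GPI surely earns at most $4\rho+d$, while the source earns $1-2\rho$. Take $\rho$ small. ∎

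### A.5 Proof of Theorem 3

*(a)* For $X\in[0,1]$, put $u=\sqrt{\frac14-\sigma^2}$ and

$$\Phi(y)=e^{-\lambda y}\,\mathbb E\Big[1-\lambda(X-y)+\tfrac{\lambda^2}2\big((X-y)^2-\tfrac14\big)\Big].$$

Differentiation gives

$$\Phi'(y)=\tfrac{\lambda^3}2e^{-\lambda y}\big(u^2-(\mu-y)^2\big).$$

Since $\mathbb E(X-\frac12)^2\le\frac14$, we have $\mu-u\le\frac12\le\mu+u$. The minimum of $\Phi$ over $y\le\frac12$ is therefore attained at $y=\mu-u$, where it equals $e^{-\lambda(\mu-u)}(1-\lambda u)$. Comparing with (4),

$$e^{-\lambda F^{g_*}(X)}=\frac{e^{-\lambda/2}}{1-\lambda/2}\,\min_{y\le1/2}\Phi(y).$$

Each $\Phi(y)$ is affine in the law of $X$, so the minimum is concave. Lemma 1(4) gives safety.

Next, $0\le g_*'(v)-\lambda/2\le\lambda^2\sqrt{\frac14-v}$. Integration gives $0\le g_*(v)-\lambda v/2\le\lambda^2/12$. By (1), $F^{g_*}\ge U-\lambda^2/8$, and safety bounds the loss by $\lambda^2/8$.

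*(b)* Put $F=F^g$ and $V=\sup\{v\le\frac14:g(v)<\frac12\}>0$. Fix $v\in(0,V)$. The law $P_0$ with weights $(2v,1-4v,2v)$ on $\{0,\frac12,1\}$ has mean $\frac12$, variance $v$ and score in $(0,\frac12]$.

For any $a,b\in\mathbb R$, varying the weights linearly gives laws $P_t$ whose mean and variance have derivatives $a$ and $b$ at $t=0$. The second derivative of the variance is $-2a^2$.

For small $t$, consider a two-step MDP. A fair coin selects a sign, and the agent then chooses between the lottery $P_{\pm t}$ and the sure payment $F(P_{\pm t})\in(0,1)$. The source takes the lottery, so its return has law $P_0$. GPI may take the sure payment. Safety then implies

$$\tfrac12e^{-\lambda F(P_t)}+\tfrac12e^{-\lambda F(P_{-t})}\le e^{-\lambda F(P_0)}.$$

The terms of second order in $t$ give

$$2g'(v)a^2-g''(v)b^2\ge\lambda\big(a-g'(v)b\big)^2\qquad\text{for all }a,b.\tag{11}$$

Taking $b=0$, and then $a=0$, shows that $g'\ge\lambda/2$ and $g''<0$ on $(0,V)$.

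Suppose $V<\frac14$. Then $g(V)=\frac12$, so concavity on $[0,V]$ and monotonicity give $g(v)\ge2v$ on all of $[0,\frac14]$. Since $g_*'\le1$, we have $g\ge g_*$.

Suppose $V=\frac14$. Put $q=1/(2g')$, so that $q'>0$. Substituting $a=q$ and $b=g'/g''$ in (11) gives $S\ge\lambda S^2$, where $S=q+1/(2q')>0$. Hence $r=1/\lambda-q$ satisfies $r\ge1/(2q')>0$, and so $(r^2)'=-2rq'\le-1$. Integrating from $v$ towards $\frac14$ gives $r(v)\ge\sqrt{\frac14-v}$. This is equivalent to $g'(v)\ge g_*'(v)$. As $g(0)=g_*(0)=0$, we conclude that $g\ge g_*$. ∎

### A.6 Proof of Theorem 4

Take $\lambda\le1$. Dots denote derivatives along a line segment of laws on $[0,1]$. The moment vector $m=(m_1,\dots,m_k)$ is affine along the segment. All constants depend only on $k$. By Lemma 1(4), safety follows if $\ddot F\ge\lambda\dot F^2$ on every segment.

Since $e^{-\lambda U}$ is affine, $\ddot U-\lambda\dot U^2=0$. The power series of $U$ and $F_k$ in $\lambda$ agree below order $k$. So the polynomial $\ddot F_k-\lambda\dot F_k^2$ is divisible by $\lambda^k$. Its coefficients are quadratic forms in $\dot m$ that depend polynomially on $m\in[0,1]^k$. Thus, for some $B_1$,

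$$\ddot F_k-\lambda\dot F_k^2\ge-B_1\lambda^k|\dot m|^2.\tag{12}$$

The map $m\mapsto(m_1,\bar m_2,\dots,\bar m_k)$ has a bounded triangular Jacobian with unit diagonal. Hence $\dot m_1^2+\sum_j\dot{\bar m}_j^2\ge\gamma|\dot m|^2$ for some $\gamma>0$. For fixed $m_1$, each $\bar m_j$ is affine in $m_2,\dots,m_k$. Hence $|\sum_j\bar m_j\ddot{\bar m}_j|\le B_2|\dot m_1||\dot m|$ for some $B_2$.

For $W=K\sigma^2-\sum_j\bar m_j^2$, these two bounds give

$$-\ddot W\ge2(K-1)\dot m_1^2+2\gamma|\dot m|^2-2B_2|\dot m_1||\dot m|\ge\gamma|\dot m|^2,$$

once $K$ is large enough.

Put $K'=(B_1+1)/\gamma$, and choose $B_3$ so that $|\dot F_k|$ and $K'|\dot W|$ are at most $B_3|\dot m|$. For $F=F_k-\lambda^kK'W$, inequality (12) gives

$$\ddot F-\lambda\dot F^2\ge\lambda^k\big(1-3B_3^2\lambda\big)|\dot m|^2.$$

This is nonnegative for $\lambda\le\lambda_k=\min\{1,1/(3B_3^2)\}$, so $F$ is safe. Since $W$ is bounded, (1) gives $|F-U|=O_k(\lambda^k)$, and safety gives $L_F=O_k(\lambda^k)$. Lemma 2 gives the matching lower bound. ∎
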